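\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[definition]{Remark:}
\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\NC}{\mathcal{N}}
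\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The chain control sets of a minimal Lie group action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the chain control sets of all control systems induced by a minimal action of a connected Lie group on a compact metric space. Such an action has a largest flag manifold factor. Our main result shows that the chain recurrent set of the control flow is the full preimage of the chain recurrent set on this factor. The same holds for flows induced from principal bundles over a compact chain transitive base. There are finitely many chain components if the space is locally connected, or if the group modulo its radical has finite center. This extends Selgrade's theorem to actions that need not be transitive, algebraic or smooth. It covers every control-affine system on a compact manifold whose vector fields generate a finite-dimensional Lie algebra with all orbits dense.
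\end{abstract}

\section{Introduction}

By a theorem of Jouan \cite{Jouan}, a transitive control-affine system whose vector fields are complete and generate a finite-dimensional Lie algebra is equivalent to a linear system on a homogeneous space. One would like to know the chain control sets of all systems with a finite-dimensional Lie algebra, since these sets carry the recurrent dynamics. For linear systems on a Lie group, Da Silva \cite{DS} proved that there is exactly one, and that it is compact, when the central subgroup of the drift is compact. The Euclidean case is settled in \cite{CSV}, and the drift on a decomposable group is treated in \cite{DSP}.

On compact state spaces two extreme situations are well understood. If the system preserves a volume, Poincar\'e recurrence makes a connected state space a single chain control set (compare \cite{Lobry}). On a projective space there can be several, but Selgrade's theorem \cite{Selgrade} shows that their number is finite and describes them. Braga Barros, Patr\~ao and San Martin \cite{BSM, PSM} extended this description to the flag manifolds of semisimple groups; see \cite{ADSSM, DSK} for control systems and \cite{Colonius} for spheres. For semigroups with interior points, control sets have been counted on maximal compact subgroups \cite{PdS} and bounded in number on compact homogeneous spaces \cite{BR}. The semigroup approach to chains needs a transitive action, because each jump has to be realized by a small element of the group.

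Here we show that the two extremes account for every \emph{minimal} action, that is, every action whose orbits are all dense. Let a connected Lie group $G$ act continuously and minimally on a compact metric space $M$. We construct an equivariant map $\pi:M\to\F_\Theta$ onto a flag manifold of $G$, possibly a point, which depends only on the action. It has the following properties.
\begin{itemize}
\item For every flow of automorphisms of a principal $G$-bundle over a compact chain transitive base, a point of the associated bundle with fiber $M$ is chain recurrent if and only if its image in the flag bundle is (Theorem \ref{main}).
\item There are at most $k\,|W/W_\Theta|$ chain components, where $W$ is the Weyl group and $k$ is the number of connected components of a fiber of $\pi$. The bound is attained. The number $k$ is finite if $M$ is locally connected, or if $G$ modulo its radical has finite center (Theorem \ref{finite}).
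\item For each control system induced by the action there are a compact set $K\subset G$ and a split element $H$ such that the chain control sets are exactly the sets $KC$, where $C$ is a connected component of the preimage of the fixed point set of $H$ in $\F_\Theta$ (Theorem \ref{chain}).
\end{itemize}
If the action is transitive and the system generates the Lie algebra of $G$, then controllability is also decided on $\F_\Theta$ (Theorem \ref{controllable}).

When $G$ is semisimple with finite center and no compact factors, minimality can be weakened: it suffices that $M$ be connected and carry a stationary measure of full support for an admissible random walk. Under either assumption we obtain an alternative (Corollary \ref{alternative}): either $M$ maps continuously and equivariantly onto a flag manifold of positive dimension, or every induced control system is chain controllable. This is a topological counterpart of the theorem of Nevo and Zimmer \cite{NZ2}, by which a stationary measure of a simple group of higher rank is either invariant or has a measurable flag factor. Their theorem fails in rank one \cite{NZ1}, whereas ours has no restriction on the rank. In particular, the fibers of $\pi$ need not carry invariant measures (Example \ref{CT}).

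The plan of the proof comes from the uniqueness argument in \cite{DS}. There the compact central subgroup is connected and recurrent, hence lies in one chain control set, and every other candidate is joined to it in forward and in backward time. We replace that subgroup by the translates of a minimal set $Y$ of a minimal parabolic subgroup. Amenability makes suitable translates chain recurrent, and these contain all limit sets. The Bruhat decomposition then gives a dichotomy for each simple root. Either the corresponding reflection moves $Y$ off itself, and the root contributes to a flag factor, or neighboring translates intersect and their chain components merge. Studying an action through a minimal parabolic subgroup goes back to Furstenberg \cite{Furstenberg}, and flag factors of minimal actions were considered by Stuck \cite{Stuck}. The theorem on flag bundles is used, not reproved.

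Section 2 collects the facts we need on parabolic subgroups, flows on bundles and control systems. Section 3 has four parts. The first constructs the flag factor, the second computes the chain recurrent set, the third draws the consequences for control systems, and the last gives examples, including some that show the role of the hypotheses.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with Lie algebra $\fg$ and identity $e$. The identity component of a closed subgroup $L$ is $L^\circ$. All actions are continuous. For a compact metric space $Y$ we write $\pi_0(Y)$ for the space of its connected components, which is compact, metrizable and totally disconnected in the quotient topology. Metrics are denoted by $d$. All state spaces are compact, so the choice of metric is irrelevant.

\section{Preliminaries}

We recall here the known results on which the proofs rest, and derive two lemmas from them.

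\subsection{Parabolic subgroups and flag manifolds}

Divide $G$ by its solvable radical $R$, then by the center of $G/R$, and then by the compact simple factors. This gives a surjection $p:G\to\bar G$ with amenable kernel, where $\bar G$ is semisimple, has trivial center and has no compact factors. The group $\bar G$ may be trivial. By Levi's theorem we identify its Lie algebra with a subalgebra $\fs\subset\fg$.

Fix an Iwasawa decomposition $\fs=\mathfrak{k}\oplus\fa\oplus\fn^+$, with opposite nilpotent subalgebra $\fn^-$, set of simple roots $\Delta$ and Weyl group $W$. Put $N^\pm=\exp\fn^\pm\subset G$. For $\Theta\subset\Delta$, let $W_\Theta$ be the group generated by the reflections $s_\alpha$, $\alpha\in\Theta$, and let $P_\Theta\subset G$ be the preimage of the corresponding standard parabolic subgroup of $\bar G$. The conjugates of these groups are the \emph{parabolic subgroups} of $G$. The compact spaces $\F_\Theta=G/P_\Theta$, with base points $o_\Theta$, are its \emph{flag manifolds}. We omit the index when $\Theta=\emptyset$ and write $P_\alpha=P_{\{\alpha\}}$.

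The minimal parabolic subgroup $P$ is amenable, and $P^\circ$ contains $\exp\fa$ and $N^+$. The group $P/P^\circ$ is finite if $G/R$ has finite center.

Each $s_\alpha$ has a representative $\dot s_\alpha\in\exp(\fs_\alpha\oplus\fs_{-\alpha})\subset P_\alpha^\circ$, where $\fs_{\pm\alpha}$ are the root spaces. For $w\in W$ we fix a reduced word and let $\dot w$ be the corresponding product of representatives. The following facts are standard \cite{DKV, Wig}.
\begin{itemize}
\item[(B1)] The orbits $N^+\dot wo$, $w\in W$, are the cells of a CW decomposition of $\F$. The dimension of $N^+\dot wo$ is at least the length of $w$. Its closure contains $o$, and contains $\dot s_\alpha o$ for every letter $s_\alpha$ of the reduced word. The orbit $N^-o$ is open.
\item[(B2)] The submanifold $P_\Theta/P$ is the union of the cells with $w\in W_\Theta$. In particular it is connected, $P_\Theta=P_\Theta^\circ P$, and $P_\alpha=P\cup P\dot s_\alpha N^+$.
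\item[(B3)] For $H\in\fs$, let $\Fix_\Theta(H)$ be the fixed point set of the flow $\exp(tH)$ on $\F_\Theta$. If $H\in\fa$, then $\Fix_\Theta(H)=\bigcup_wZ_H\dot wo_\Theta$, where $Z_H=\{g\in G:\Ad(p(g))H=H\}$. If $H\in\fa$ is regular, the flow is a gradient flow, and every orbit converges to one of its $|W/W_\Theta|$ fixed points $\dot wo_\Theta$. Of these points, only $o_\Theta$ is fixed by $N^+$.
\end{itemize}

\begin{lemma}\label{group}
\begin{itemize}
\item[(i)] For every $g\in G$, the closure of $P^\circ gP^\circ$ meets $P$.
\item[(ii)] The group $P\cap P_\Theta^\circ$ is generated by $P^\circ$ and the groups $P\cap P_\alpha^\circ$, $\alpha\in\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (B1) the cell $N^+go$ meets $N^-o$. Hence $ng=n^-m$ for some $n\in N^+$, $n^-\in N^-$ and $m\in P$. Let $a_t=\exp(tH)$, with $H$ in the open positive chamber. Since $P^\circ$ is normal in $P$, the element
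$$(a_tn)\,g\,(m^{-1}a_{-t}m)=(a_tn^-a_{-t})\,m$$
belongs to $P^\circ gP^\circ$. It tends to $m$ as $t\to+\infty$.

(ii) The connecting homomorphism $\pi_1(P_\Theta/P)\to P/P^\circ$ has image $(P\cap P_\Theta^\circ)/P^\circ$, and it maps loops in $P_\alpha/P$ into $(P\cap P_\alpha^\circ)/P^\circ$. By (B1) and (B2), the only vertex of $P_\Theta/P$ is $o$, and every edge lies in some $P_\alpha/P$ with $\alpha\in\Theta$. So these loops generate $\pi_1(P_\Theta/P)$.
\end{proof}

\subsection{Flows on fiber bundles}

Let $\Phi$ be a flow on a compact metric space. An \emph{$(\varepsilon,\tau)$-chain} from $z_0$ to $z_n$, $n\geq1$, consists of points $z_0,\dots,z_n$ and times $T_i\geq\tau$ with $d(\Phi_{T_i}z_i,z_{i+1})<\varepsilon$. Write $z\rightsquigarrow z'$ if such chains lead from $z$ to $z'$ for all $\varepsilon,\tau>0$. A point is \emph{chain recurrent} if $z\rightsquigarrow z$. The classes of mutually related points are the \emph{chain components}, and the flow is \emph{chain transitive} if the whole space is one such class.

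The chain recurrent set is compact and invariant, it contains all $\alpha$- and $\omega$-limit sets, and its connected components are the chain components \cite{Conley}, \cite[Appendix B]{CK}. We have $z_-\rightsquigarrow z\rightsquigarrow z_+$ for all $z_-\in\alpha(z)$ and $z_+\in\omega(z)$. Hence $z$ is chain recurrent if its two limit sets meet the same chain component.

By a \emph{$G$-flow} we mean a flow $\Phi$ on a principal $G$-bundle $\QC\to B$ which commutes with the right action of $G$, where $B$ is a compact metric space on which the induced flow is chain transitive. If $G$ acts on a compact metric space $M$, the associated bundle $\QC[M]=\QC\times_GM$ is compact and metrizable. Its points are written $q\cdot x$, with $qg\cdot x=q\cdot gx$, and it carries the flow $\Phi_t(q\cdot x)=\Phi_t(q)\cdot x$. We denote its chain recurrent set by $\RC(M)$.

The next result is the theorem of \cite{BSM, PSM}, also recalled in \cite{DSK}, applied to the $\bar G$-bundle $\QC/\ker p$.

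\begin{theorem}\label{flag}
For every $G$-flow there are $H\in\fa$ and a continuous map $h:\QC\to\Ad(\bar G)H$, satisfying $h(qg)=\Ad(p(g))^{-1}h(q)$, such that for all $\Theta\subset\Delta$
$$q\cdot\xi\in\RC(\F_\Theta)\quad\Longleftrightarrow\quad\xi\in\Fix_\Theta(h(q)).$$
The flow on $\QC[\F_\Theta]$ has at most $|W/W_\Theta|$ chain components.
\end{theorem}

By (B3), every point of $\RC(\F_\Theta)$ can therefore be written as $q\cdot o_\Theta$ with $h(q)\in\fa$.

\subsection{Control systems}

Let $\Omega\subset\R^m$ be compact and convex with nonempty interior, and let $\UC$ be the set of measurable functions $\R\to\Omega$. In the weak$^*$ topology, $\UC$ is compact, metrizable and contractible. Given right-invariant vector fields $X_0,\dots,X_m\in\fg$, let $g(t,u)$ be the solution of
$$\dot g=X_0(g)+\sum_{j=1}^mu_j(t)X_j(g),\qquad g(0)=e.$$
If $G$ acts on a compact metric space $M$, the \emph{induced control system} $\Sigma_M$ has the trajectories $\phi(t,x,u)=g(t,u)x$. With the shift $\theta_tu=u(\cdot+t)$, the formula $\Phi_t(u,g)=(\theta_tu,g(t,u)g)$ defines a continuous flow on $\QC=\UC\times G$ \cite[Chapter 4]{CK}. The induced flow on $\QC[M]=\UC\times M$ is the \emph{control flow}.

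\begin{remark}\label{palais}
By Palais' theorem \cite{Palais}, every control-affine system on a compact manifold whose vector fields generate a finite-dimensional Lie algebra $\fg$ has this form. The action is minimal when every orbit of $\fg$ is dense. It is transitive when the manifold is connected and the Lie algebra rank condition holds.

Linear systems on a compact homogeneous space $G/L$ are also included, with no rank condition. If $\varphi_t$ is the flow of the drift and $\varphi_t(L)=L$, one uses the transitive action $(g,t)\cdot xL=g\varphi_t(x)L$ of $G\rtimes_\varphi\R$.
\end{remark}

A \emph{controlled $(\varepsilon,\tau)$-chain} from $x_0$ to $x_n$ consists of points $x_i\in M$, controls $u_i\in\UC$ and times $T_i\geq\tau$ with $d(\phi(T_i,x_i,u_i),x_{i+1})<\varepsilon$.

\begin{definition}\label{ccs}
A \emph{chain control set} is a nonempty set $E\subset M$ which is maximal with the following two properties:
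\begin{itemize}
\item[(i)] each $x\in E$ admits a control $u$ with $\phi(\R,x,u)\subset E$;
\item[(ii)] controlled $(\varepsilon,\tau)$-chains lead from any point of $E$ to any point of $E$, for all $\varepsilon,\tau>0$.
\end{itemize}
The system is \emph{chain controllable} if $M$ is a chain control set.
\end{definition}

On manifolds the next lemma is \cite[Theorem 4.3.11]{CK}. We repeat the argument, since $M$ is only a metric space.

\begin{lemma}\label{lift}
The projection $\UC\times M\to M$ gives a bijection from the chain components of the control flow to the chain control sets. The shift on $\UC$ is chain transitive.
\end{lemma}

\begin{proof}
The projection of a chain component satisfies (i) and (ii). Conversely, let $E$ satisfy (i) and (ii). The set $\mathcal{E}=\{(u,x):\phi(\R,x,u)\subset E\}$ projects onto $E$, and it contains every chain component whose projection lies in $E$. So it suffices to show that $(u,x)\rightsquigarrow(v,y)$ for any two points of $\mathcal{E}$.

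Given $\varepsilon$ and $\tau$, choose $T\geq\tau$ so that controls which agree on $[-T,T]$ are $\varepsilon$-close. Take a controlled $(\varepsilon,\tau)$-chain from $\phi(2T,x,u)$ to $\phi(-2T,y,v)$. Concatenate $u|_{(-\infty,2T]}$, the controls of this chain and $v|_{[-2T,\infty)}$ into one control $w$. Start at $(u,x)$, flow for time $T$, and jump from $\theta_Tu$ to $\theta_Tw$. Then follow $w$, making the jumps of the controlled chain, until $y$ is reached. The shifted control now agrees with $v$ on $[-2T,\infty)$, so one more jump leads to $(v,y)$.

The last assertion is the case where $M$ is a point.
\end{proof}

\section{The main results}

From now on $G$ acts on a compact metric space $M$. We first attach a flag manifold to the action, and then prove that it determines the chain recurrence of every $G$-flow.

\subsection{The flag factor of an action}

Minimality will be used only through the following notion.

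\begin{definition}
A \emph{core} of the action is a compact set $Y\subset M$ such that
\begin{itemize}
\item[(C1)] $Y$ is the support of a $P$-invariant probability measure $\lambda$;
\item[(C2)] $GY=M$;
\item[(C3)] $P$ acts minimally on $\pi_0(Y)$.
\end{itemize}
\end{definition}

If a core exists, then $M$ is connected. Indeed, a nonempty open and closed subset of $M$ is $G$-invariant, so it meets $Y$ by (C2) and contains $Y$ by (C3).

Two observations will be used repeatedly. First, if $Y'$ is compact and $P$-invariant, then $GY'$ is compact, because $G/P$ is. Second, if $C,C'\subset M$ are compact and $P^\circ$-invariant, then $\{g:gC\cap C'\neq\emptyset\}$ is closed and invariant under $P^\circ$ on both sides. Thus
\begin{equation}\label{closure}
gC\cap C'\neq\emptyset\quad\Longrightarrow\quad mC\cap C'\neq\emptyset\ \ \mbox{ for all }\ m\in P\cap\overline{P^\circ gP^\circ}.
\end{equation}
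Such elements $m$ exist by Lemma \ref{group}(i).

Call a probability measure $\mu$ on $G$ \emph{admissible} if it is absolutely continuous and its support generates $G$ as a semigroup. A probability measure $\nu$ on $M$ is \emph{$\mu$-stationary} if $\mu*\nu=\nu$.

\begin{proposition}\label{core}
The action has a core in each of the following cases:
\begin{itemize}
\item[(a)] the action is minimal;
\item[(b)] $G$ is semisimple with finite center and no compact factors, $M$ is connected, and $M$ is the support of a $\mu$-stationary measure for some admissible $\mu$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $Y$ be a minimal compact $P$-invariant set. Since $P$ is amenable, $Y$ carries an invariant probability measure, whose support must be $Y$. The set $GY$ is compact and $G$-invariant, so it equals $M$. Property (C3) follows from the minimality of $Y$.

(b) By Furstenberg's theorem (\cite{Furstenberg}; see also \cite{NZ1}), a stationary measure has the form $\int_\F g_*\lambda\,d\nu_0(gP)$, where $\lambda$ is a $P$-invariant probability measure on $M$ and $\nu_0$ is a probability measure on $\F$. Hence $Y=\operatorname{supp}\lambda$ satisfies (C1) and (C2).

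Suppose that the finite group $P/P^\circ$ has two distinct orbits in $\pi_0(Y)$. They can be separated by an invariant open and closed set, so $Y$ is the disjoint union of two nonempty compact $P$-invariant sets $Y'$ and $Y''$. The compact sets $GY'$ and $GY''$ cover $M$, and they are disjoint by (\ref{closure}). This contradicts the connectedness of $M$.
\end{proof}

Fix a core $Y$ and define
$$\Theta=\{\alpha\in\Delta:\ \dot s_\alpha Y\cap Y\neq\emptyset\},\qquad F=P_\Theta Y.$$

\begin{proposition}\label{factor}
The formula $\pi(gy)=go_\Theta$, for $g\in G$ and $y\in Y$, defines an equivariant, locally trivial fibration $\pi:M\to\F_\Theta$ with fiber $F$. If $f:M\to\F_{\Theta'}$ is continuous and equivariant, then $\Theta\subset\Theta'$, and $f$ is $\pi$ followed by the canonical projection.
\end{proposition}

\begin{proof}
The set $\{g:gY\cap Y\neq\emptyset\}$ is closed and is a union of double cosets of $P$. If it contains $P\dot wP$, then by (B1) it contains $\dot s_\alpha$ for every letter of the reduced word of $w$, so $w\in W_\Theta$. Hence this set lies in $P_\Theta$. It follows that $\pi$ is well defined and equivariant, with $\pi^{-1}(o_\Theta)=F$.

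Choose a compact set $K_1\subset G$ with $K_1P=G$. The action map $K_1\times Y\to M$ is a continuous surjection of compact metric spaces, hence a quotient map. Therefore $\pi$ is continuous. A local section $\sigma$ of $G\to\F_\Theta$ gives the local trivialization $(\xi,x)\mapsto\sigma(\xi)x$, with $x\in F$.

The measure $f_*\lambda$ is $P$-invariant. By (B3) and Poincar\'e recurrence for a regular element of $\fa$, it is carried by the finitely many points $\dot wo_{\Theta'}$. The connected group $N^+$ fixes each of its atoms, so $f(Y)=\{o_{\Theta'}\}$. Thus $f(gy)=go_{\Theta'}$. For $\alpha\in\Theta$ this gives $\dot s_\alpha o_{\Theta'}=o_{\Theta'}$, that is, $\alpha\in\Theta'$.
\end{proof}

In particular, $\Theta$ and $\pi$ do not depend on the core. We call $\F_\Theta$ the \emph{flag factor} of the action.

By definition, a root belongs to $\Theta$ as soon as two translates of $Y$ share a single point. The next result spreads this intersection to all components of $Y$.

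\begin{proposition}\label{components}
Let $C$ be a connected component of $Y$.
\begin{itemize}
\item[(i)] For all $\alpha\in\Theta$ and $g\in P_\alpha^\circ$, we have $gC\cap C\neq\emptyset$.
\item[(ii)] The set $P_\Theta^\circ C$ is a connected component of $F$, and its intersection with $Y$ is $C$. Every component of $F$ has this form.
\end{itemize}
\end{proposition}

\begin{proof}
The components of $Y$ are compact and $P^\circ$-invariant, and $P$ permutes them. So (\ref{closure}) gives, for components $C$ and $C'$,
\begin{equation}\label{one}
gC\cap C'\neq\emptyset\quad\Longrightarrow\quad C'=mC\ \ \mbox{ for all }\ m\in P\cap\overline{P^\circ gP^\circ}.
\end{equation}
In particular, $gC$ meets at most one component of $Y$.

(i) Let $\mathcal{C}\subset\pi_0(Y)$ consist of the components $C$ for which $\dot s_\alpha C$ meets $Y$. It is the image of the nonempty compact set $Y\cap\dot s_\alpha^{-1}Y$, so it is nonempty and closed. Since $P_\alpha=P\cup P\dot s_\alpha N^+$, a component $C$ belongs to $\mathcal{C}$ if and only if $gC$ meets $Y$ for every $g\in P_\alpha$. This shows that $\mathcal{C}$ is $P$-invariant, and (C3) gives $\mathcal{C}=\pi_0(Y)$.

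Now fix $C$. For each $g\in P_\alpha$, the set $gC$ meets exactly one component $c(g)$ of $Y$. The map $c:P_\alpha\to\pi_0(Y)$ has closed graph, because $C$ and $Y$ are compact. Its target is compact, so it is continuous. Its target is also totally disconnected, so it takes the constant value $c(e)=C$ on $P_\alpha^\circ$.

(ii) By (i), the groups $P\cap P_\alpha^\circ$, $\alpha\in\Theta$, preserve each component of $Y$. By Lemma \ref{group}(ii), so does $P\cap P_\Theta^\circ$. If $g\in P_\Theta^\circ$, the elements $m$ in (\ref{one}) lie in $P\cap P_\Theta^\circ$, so $gC$ meets no component of $Y$ other than $C$. Hence the connected sets $P_\Theta^\circ C$ are pairwise disjoint, and $P_\Theta^\circ C\cap Y=C$. They cover $F$ by (B2).

Let $\kappa:F\to\pi_0(Y)$ take the value $C$ on $P_\Theta^\circ C$. Choose a compact set $K_2\subset P_\Theta^\circ$ with $K_2P=P_\Theta$. The action map $K_2\times Y\to F$ is a quotient map, and its composition with $\kappa$ sends $(g,y)$ to the component of $y$. So $\kappa$ is continuous. Its fibers are connected and its target is totally disconnected, so its fibers are the components of $F$.
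\end{proof}

\subsection{The chain recurrent set}

In this subsection the action has a core $Y$, and $\Phi$ is a $G$-flow on $\QC$. The flag factor induces a map
$$\Pi:\QC[M]\to\QC[\F_\Theta],\qquad\Pi(q\cdot x)=q\cdot\pi(x),$$
which commutes with the flows and is a locally trivial fibration with fiber $F$. The role that the central subgroup plays in \cite{DS} is taken by the set
$$\NC=\{q\cdot y:\ y\in Y,\ q\in\QC,\ q\cdot o\in\RC(\F)\}\subset\QC[M].$$
We show that $\NC$ is chain recurrent, that it contains all limit sets, and that it meets the components of the relevant fibers in connected sets.

\begin{lemma}\label{recurrent}
Every point of $\NC$ is chain recurrent.
\end{lemma}

\begin{proof}
Fix $\varepsilon,\tau>0$. Call $q,q'\in\QC$ \emph{close} if $d(q\cdot y,q'\cdot y)<\varepsilon/2$ for all $y\in Y$. Since $Y$ is $P$-invariant, closeness is preserved when $q$ and $q'$ are multiplied by the same element of $P$.

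The map $q\mapsto q\cdot o$ is a principal $P$-bundle over $\QC[\F]$. Cover $\QC[\F]$ by open sets, each carrying a section whose values are pairwise close, and let $\delta$ be a Lebesgue number of the cover. Then, whenever $d(q\cdot o,\zeta)<\delta$, there is $q'$ close to $q$ with $q'\cdot o=\zeta$.

Let $q\cdot o\in\RC(\F)$ and $y\in Y$. Take a $(\delta,\tau)$-chain $\zeta_0,\dots,\zeta_n$ from $q\cdot o$ to itself, with times $T_i$. Put $q_0=q$, and choose $q_{i+1}$ close to $\Phi_{T_i}(q_i)$ with $q_{i+1}\cdot o=\zeta_{i+1}$. Then $q_n=qm$ for some $m\in P$. For every $y'\in Y$, the points $q_i\cdot y'$ form an $(\varepsilon/2,\tau)$-chain from $q\cdot y'$ to $q\cdot my'$.

The element $m$ preserves $\lambda$, whose support is $Y$. By Poincar\'e recurrence, any neighborhood of $y$ in $Y$ contains points $y'$ and $m^jy'$ with $j\geq1$. Concatenating $j$ of the chains above, we go from $q\cdot y'$ to $q\cdot m^jy'$. The first time $T_0$ does not depend on $y'$. So, if the neighborhood is small enough, replacing both end points by $q\cdot y$ gives an $(\varepsilon,\tau)$-chain.
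\end{proof}

\begin{lemma}\label{limits}
The set $\NC$ contains the $\alpha$- and $\omega$-limit sets of every point of $\QC[M]$.
\end{lemma}

\begin{proof}
The space $\QC\times_PY$ is compact and metrizable, and $\Phi$ induces a flow on it. The maps $[q,y]\mapsto q\cdot y$ and $[q,y]\mapsto q\cdot o$, into $\QC[M]$ and $\QC[\F]$, commute with the flows. The first is onto by (C2).

Let $\Phi_{t_n}z\to z'$ with $|t_n|\to\infty$. Lift $z$ to a point $\hat z$, and pass to a subsequence along which $\Phi_{t_n}\hat z$ converges to some $[q,y]$. Then $z'=q\cdot y$. The point $q\cdot o$ lies in a limit set in $\QC[\F]$, so it is chain recurrent.
\end{proof}

\begin{lemma}\label{connected}
Let $\zeta\in\RC(\F_\Theta)$, and let $D$ be a connected component of $\Pi^{-1}(\zeta)$. Then $\NC\cap D$ is nonempty and connected.
\end{lemma}

\begin{proof}
Write $\zeta=q\cdot o_\Theta$ with $H:=h(q)\in\fa$. The fiber is $q\cdot F$. By Proposition \ref{components}(ii), $D=q\cdot P_\Theta^\circ C$ for a component $C$ of $Y$.

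Let $w\in W_\Theta$ and $\dot w=\dot s_{\alpha_1}\cdots\dot s_{\alpha_r}$, where $\alpha_j\in\Theta$. Consider the connected sets
$$C_j=q\cdot\dot s_{\alpha_1}\cdots\dot s_{\alpha_j}C\subset D,\qquad j=0,\dots,r.$$
The points $\dot s_{\alpha_1}\cdots\dot s_{\alpha_j}o$ belong to $\Fix(H)$, so $C_j\subset\NC$ by Theorem \ref{flag}. By Proposition \ref{components}(i), $C_j$ meets $C_{j-1}$. Hence all the sets $q\cdot\dot wC$, $w\in W_\Theta$, lie in the same connected component of $\NC\cap D$ as $q\cdot C$.

It remains to join an arbitrary point $z\in\NC\cap D$ to one of these sets. Write $z=q\cdot gy$ with $y\in Y$ and $go\in\Fix(H)$. Since $\Pi(z)=\zeta$, we have $g\in P_\Theta$. Let $H'\in\fa$ be regular. The curve $\exp(tH')go$, $t\geq0$, stays in $\Fix(H)\cap(P_\Theta/P)$ and converges to a point $\dot wo$ with $w\in W_\Theta$. Together with its limit it is a path, which we parametrize by $[0,1]$ and lift to a path $g_s$ in $P_\Theta$ with $g_0=g$.

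The path $q\cdot g_sy$ starts at $z$ and stays in $\NC\cap\Pi^{-1}(\zeta)$, hence in $\NC\cap D$. We have $g_1=\dot wm$ for some $m\in P$. Since $\dot w\in P_\Theta^\circ$ and $g_1y\in P_\Theta^\circ C$, the point $my$ lies in $Y\cap P_\Theta^\circ C=C$. So the path ends in $q\cdot\dot wC$.
\end{proof}

These lemmas give the main result.

\begin{theorem}\label{main}
Let a connected Lie group $G$ act on a compact metric space $M$. Assume that the action is minimal or, more generally, that it has a core. Then, for every $G$-flow,
$$\RC(M)=\Pi^{-1}\bigl(\RC(\F_\Theta)\bigr).$$
The chain components in $\QC[M]$ are the connected components of the preimages of the chain components in $\QC[\F_\Theta]$.
\end{theorem}

\begin{proof}
The map $\Pi$ is uniformly continuous and commutes with the flows, so it sends $\RC(M)$ into $\RC(\F_\Theta)$.

For the converse, write $z\approx z'$ if $z$ and $z'$ lie in the same connected component of a fiber of $\Pi$. This relation is invariant under the flow. It is closed, since $\Pi$ is locally trivial and $\pi_0(F)$ is Hausdorff. By Lemmas \ref{recurrent} and \ref{connected}, two points of $\NC$ related by $\approx$ lie in the same chain component.

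Let $\Pi(z)\in\RC(\F_\Theta)$. By Lemma \ref{connected} there is $z'\in\NC$ with $z'\approx z$. Let $\mathcal{M}$ be the chain component of $z'$. Choose $t_n\to+\infty$ such that
$$\Phi_{t_n}z\to z_+\qquad\mbox{and}\qquad\Phi_{t_n}z'\to z_+'.$$
Then $z_+\approx z_+'$, and both points belong to $\NC$ by Lemma \ref{limits}. As $\mathcal{M}$ is compact and invariant, it contains $z_+'$, and therefore also $z_+$. So $\omega(z)$ meets $\mathcal{M}$. The same argument with $t_n\to-\infty$ shows that $\alpha(z)$ meets $\mathcal{M}$. Hence $z$ is chain recurrent.

The last assertion follows because chain components are the connected components of the chain recurrent set.
\end{proof}

A flow on a compact metric space has a finest Morse decomposition exactly when it has finitely many chain components \cite[Appendix B]{CK}. The next result is therefore the analogue of Selgrade's theorem.

\begin{theorem}\label{finite}
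Assume that the action has a core, and let $k\leq\infty$ be the number of connected components of $F$.
\begin{itemize}
\item[(i)] Every $G$-flow has at most $k\,|W/W_\Theta|$ chain components in $\QC[M]$. Equality holds for the flow $\exp(tH)$ on $M$, if $H\in\fa$ is regular.
\item[(ii)] If $M$ is locally connected, then $k$ is finite.
\item[(iii)] If $P/P^\circ$ is finite, in particular if $G/R$ has finite center, then $k\leq|P/P^\circ|$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For the bound we may assume $k<\infty$. Let $\mathcal{M}$ be a chain component in $\QC[\F_\Theta]$. The map $\Pi^{-1}(\mathcal{M})\to\mathcal{M}$ is open and closed, and $\mathcal{M}$ is connected. So each nonempty open and closed subset of $\Pi^{-1}(\mathcal{M})$ meets a given fiber, and contains one of its $k$ components. Hence $\Pi^{-1}(\mathcal{M})$ has at most $k$ components, and the bound follows from Theorems \ref{flag} and \ref{main}.

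The flow $\exp(tH)$ is a $G$-flow over a point. For regular $H$, (B3) and Theorem \ref{main} show that its chain recurrent set in $M$ is the disjoint union of the $|W/W_\Theta|$ fibers $\dot wF$.

(ii) By local triviality, $F$ is locally connected. It is also compact.

(iii) By (C3), the finite group $P/P^\circ$ acts transitively on $\pi_0(Y)$. By Proposition \ref{components}(ii), this set has $k$ elements.
\end{proof}

\subsection{Chain control sets and controllability}

We now return to the control systems of Section 2.3.

\begin{theorem}\label{chain}
Assume that the action on $M$ is minimal or, more generally, has a core. For every induced control system $\Sigma_M$ there are a compact connected set $K\subset G$ and an element $H\in\fa$ such that
$$C\longmapsto KC$$
is a bijection from the connected components of $\pi^{-1}(\Fix_\Theta(H))$ onto the chain control sets of $\Sigma_M$. Both $K$ and $H$ depend only on the system on $G$, and not on $M$.

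There are at most $k\,|W/W_\Theta|$ chain control sets, and $\Sigma_M$ is chain controllable if and only if $\Sigma_{\F_\Theta}$ is.
\end{theorem}

\begin{proof}
By Lemma \ref{lift}, the flow on $\UC\times G$ is a $G$-flow. Let $H$ and $h$ be given by Theorem \ref{flag}. Since $\UC$ is contractible, the map $u\mapsto h(u,e)\in\Ad(\bar G)H\cong G/Z_H$ lifts to a continuous map $\gamma:\UC\to G$. Thus $h(u,\gamma(u))=H$. By Theorems \ref{flag} and \ref{main}, the homeomorphism $(u,x)\mapsto(u,\gamma(u)x)$ maps
$$\UC\times\pi^{-1}(\Fix_\Theta(H))$$
onto the chain recurrent set of the control flow. The chain components are the images of the sets $\UC\times C$, and they project onto $KC$, where $K=\gamma(\UC)$. Lemma \ref{lift} gives the bijection, and Theorem \ref{finite} gives the bound.

Finally, $M$ and $\F_\Theta$ are connected. By the proof of Lemma \ref{lift}, each of the two systems is chain controllable exactly when every point of its control flow is chain recurrent. These two conditions are equivalent by Theorem \ref{main}.
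\end{proof}

Together with Remark \ref{palais} and Theorem \ref{finite}(ii), this gives the following.

\begin{corollary}\label{smooth}
Consider a control-affine system on a compact connected manifold, with control range $\Omega$. If its vector fields generate a finite-dimensional Lie algebra whose orbits are all dense, then it has finitely many chain control sets. The same holds for every linear control system on a compact homogeneous space of a connected Lie group.
\end{corollary}

Conversely, chains detect whether a flag factor is present.

\begin{corollary}\label{alternative}
For an action with a core, the following are equivalent:
\begin{itemize}
\item[(a)] there is no continuous equivariant map from $M$ to a flag manifold of positive dimension;
\item[(b)] every induced control system on $M$ is chain controllable;
\item[(c)] the flow $\exp(tH)$ is chain transitive on $M$ for some regular $H\in\fa$.
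\end{itemize}
\end{corollary}

\begin{proof}
By Proposition \ref{factor}, (a) says that $\F_\Theta$ is a point. Then (b) follows from Theorem \ref{chain}. Taking $X_0=H$ and $X_j=0$ for $j\geq1$ shows that (b) implies (c). If (c) holds, then $W_\Theta=W$ by Theorem \ref{finite}(i), which gives (a).
\end{proof}

For transitive actions, the main theorem also governs exact controllability. Let $S=\{g(t,u):t\geq0,\ u\in\UC\}$ be the system semigroup. The control sets with nonempty interior are the maximal sets $D$ with interior points such that $D\subset\overline{Sx}$ for all $x\in D$. The following result should be compared with the bounds on their number in \cite{BR}.

\begin{theorem}\label{controllable}
Let $M=G/L$ be compact. There is a smallest parabolic subgroup $P_L$ containing $L$, and the flag factor is the projection $\pi:G/L\to G/P_L$.

Assume that $X_0,\dots,X_m$ generate $\fg$. Then $x\in M$ lies in the interior of a control set if and only if $\pi(x)$ does. In particular, the system is controllable on $G/L$ if and only if it is controllable on $G/P_L$.
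\end{theorem}

\begin{proof}
Every parabolic subgroup containing $L$ defines an equivariant map from $M$ to a flag manifold. By Proposition \ref{factor}, it contains the stabilizer $P_L$ of $\pi(eL)$. This proves the first assertion.

By the rank condition, $\inner S$ accumulates at $e$, and it is an ideal of $S$. On any homogeneous space, a point $x$ is interior to a control set if and only if some $s\in\inner S$ fixes it. Indeed, if $sx=x$, then for $g_1,g_2$ near $e$ the element $g_2sg_1^{-1}\in S$ maps $g_1x$ to $g_2x$. So $x$ has a neighborhood of mutually reachable points. Conversely, if $x\in\inner D$, the open set $(\inner S)^{-1}x$ meets $D$. It therefore meets $Sx$, which gives $x\in(\inner S)x$.

An element fixing $x$ fixes $\pi(x)$. Suppose, conversely, that $s\in\inner S$ fixes $\pi(x)$. The suspension of the left translation by $s$ is a $G$-flow over the circle, and $\pi(x)$ gives a periodic point in its flag bundle. By Theorem \ref{main}, $x$ is chain recurrent for the suspension flow, and hence for the homeomorphism $s$ of $M$.

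Choose a neighborhood $V$ of $e$ with $Vs\subset\inner S$. Since $M$ is compact and homogeneous, there is $\varepsilon>0$ such that $d(x',x'')<\varepsilon$ implies $x''\in Vx'$. A closed $\varepsilon$-chain of $s$ through $x$ then yields an element of $(Vs)^n\subset\inner S$ that fixes $x$.

If the system is controllable on $G/P_L$, every point of $M$ thus has a neighborhood of mutually reachable points. As $M$ is connected, the system is controllable on $M$. The converse is clear.
\end{proof}

\subsection{Examples}

The first example is homogeneous, but is not algebraic and has no invariant measure.

\begin{example}
Let $G=\mathrm{SL}(n,\R)$ with $n\geq3$, let $\Gamma$ be a cocompact lattice in $\mathrm{SL}(n-1,\R)$, and let
$$L=\left\{\begin{pmatrix}2^{j(n-1)}&v\\0&2^{-j}\gamma\end{pmatrix}:\ j\in\mathbb{Z},\ \gamma\in\Gamma,\ v\in\R^{n-1}\right\}.$$
Then $G/L$ is compact. The first coordinate axis is the only proper nonzero $L$-invariant subspace, so $P_L$ is its stabilizer. This group has two components and $L\subset P_L^\circ$, so $k=2$. Hence every induced system on $G/L$ has at most $2n$ chain control sets. If it generates $\mathfrak{sl}(n,\R)$, it is controllable exactly when it is controllable on the projective space.
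\end{example}

The second example shows what changes when transitivity is lost.

\begin{example}\label{CT}
Let $\Gamma$ be a cocompact lattice in $G$ acting minimally on a compact metric space $Z$. The group $G$ acts minimally on the suspension $M=G\times_\Gamma Z$, and $G$-maps from $M$ to a flag manifold correspond to $\Gamma$-maps from $Z$. By Corollary \ref{alternative}, the flow of a regular element of $\fa$ is chain transitive on $M$ unless $Z$ maps equivariantly onto a flag manifold of positive dimension.

Take $G=\mathrm{PSL}(2,\R)$, so that $\F=S^1$, and let $\Gamma$ be a closed surface group. Let $\Gamma$ act on $Z=S^2$ as the fiber group of a closed hyperbolic $3$-manifold that fibers over the circle. This action is minimal and preserves no probability measure. So $M$ is a closed $5$-manifold with a minimal analytic action of $G$ and no invariant probability measure.

By \cite{CT} there is a continuous equivariant surjection $j:S^1\to S^2$. If $f:S^2\to S^1$ were continuous and equivariant, then $f\circ j$ would fix the attracting point of every nontrivial element of $\Gamma$, and so would be the identity. This is impossible, since $j$ is not injective. Hence every induced control system on $M$ is chain controllable.

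Now let $X_0\in\fa$ be nonzero, let $X_1,X_2,X_3$ span $\fg$, and let $\Omega$ be a small ball around $0$. A short closed arc $I\subset S^1$ around the sink of $X_0$ is forward invariant. So is the compact set
$$\{[g,j(\xi)]:\ g\xi\in I\}\subset M.$$
This set is proper, because $j(g^{-1}I)$ is small when $g^{-1}I$ is short. Thus the system is chain controllable but not approximately controllable, although it has controls in all directions of $\fg$. Its chains require jumps transverse to the orbits, which no semigroup in $G$ provides.
\end{example}

We end with the role of the hypotheses.

\begin{remark}
(a) Some assumption on the action is needed, even for simple groups. On the Riemann sphere, a regular flow of $\mathrm{PSL}(2,\R)$ has two chain components. Yet there is no equivariant map to $S^1$, since the rotation subgroup has a fixed point.

(b) The condition on $P/P^\circ$ in Theorem \ref{finite}(iii) is optimal. This group is a quotient of $\pi_1(\F)$, so it is finitely generated and virtually abelian. If it is infinite, as for the universal cover of $\mathrm{SL}(2,\R)$, its profinite completion $Y$ is a Cantor set. The action on $G\times_PY$ is then minimal, with $F=Y$, and a regular flow has uncountably many chain components. Hence finiteness holds for all minimal actions of $G$ on compact metric spaces if and only if $P/P^\circ$ is finite.

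(c) Corollary \ref{smooth} fails for infinite-dimensional Lie algebras. On the circle consider $\dot x=f(x)+u$ with $|u|\leq1$, which satisfies the rank condition. Choose $f$ smooth, with $f<-1$ somewhere, and with $f\geq1$ on an open arc on which equality holds exactly on a Cantor set. Each point of this Cantor set is a chain control set.
\end{remark}

\end{document}
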